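\documentclass[10pt, conference, onecolumn, letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\NA}{\mathsf{NA}}

\begin{document}
\title{The Adaptivity Gap of Joint Probing and Scheduling Is Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless client can measure several access points before it transmits, but each measurement uses up a fraction $1/K$ of the round. We ask how much throughput is lost when the access points to be probed are fixed in advance. In the worst case the answer is a factor of exactly 2. For arbitrary independent link rates, some fixed set of about $K/2$ probes earns half the throughput of the optimal adaptive policy, and no larger fraction holds for all $K$. The same factor holds for every monotone submodular utility of the probed links, including multi-client scheduling, and a polynomial-time algorithm attains it from samples up to an arbitrarily small error. We also determine the limiting gap for a class of convex overhead models; under geometric discounting it is $e$. Finally, we show that the two greedy-based algorithms of Xu, Zhang and Zheng earn at least $2/5$ of the adaptive optimum for all link rate distributions.
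\end{abstract}

\section{Introduction}
In a dense mmWave WLAN, learning the rate of a link requires beam training, and the time spent on training is taken from data transmission. A controller can organize this training in two ways. It can announce a set of access points (APs) at the start of a round and collect all their measurements, or it can wait for each measurement before deciding what to do next. The first design needs no feedback between probes and fixes the time at which data transmission starts. The second can earn more throughput.

Xu, Zhang and Zheng~\cite{xu} model both designs by multiplying the rate of the chosen link by $1-k/K$ after $k$ probes. They give an $\frac{e-1}{2e-1}\approx0.387$ approximation to the best non-adaptive set. For adaptive probing they give a dynamic program that is optimal for Bernoulli rates and has no stated guarantee otherwise. They compare the two designs only in simulation. In this paper, we determine how large the advantage of adaptive probing can be.

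Adaptivity helps in two ways. First, a policy can stop as soon as it finds a good link, and an easy example shows that this alone is worth a factor approaching 2. Second, it can use its observations to choose the next AP. For submodular utilities under a hard probing budget, this alone is worth a factor $e/(e-1)$~\cite{an}. Bounding the two effects separately gives about $2e/(e-1)\approx3.16$. We show that the second effect adds nothing to the worst case.

The reason is that an adaptive policy that pays for its probes does no better than about $K/2$ non-adaptive probes that are free. We prove this with a potential function that has one layer for each remaining slot of the round. A probe removes the top layer, and that layer pays for the gain in all the layers below. A price on each AP then lets us turn the layers into a set in which no AP is repeated.

Our contributions are as follows.
\begin{itemize}
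\item In the model of~\cite{xu}, the worst-case ratio of adaptive to non-adaptive throughput lies between $2-6/K$ and $2$ for every $K$ (Theorems~\ref{thm:free} and~\ref{thm:gap}).
\item The factor 2 holds for every monotone submodular utility of the probed links. It is attained, up to an additive $\epsilon$, in time polynomial in $1/\epsilon$ and the number of APs (Theorem~\ref{thm:sub}).
\item For every convex discount with a convex reciprocal, we give a formula for the limiting gap as probes become short (Theorem~\ref{thm:other}).
\item Both offline algorithms of~\cite{xu} earn $2/5$ of the \emph{adaptive} optimum (Theorem~\ref{thm:greedy}). This improves both the constant and the benchmark of the non-adaptive guarantee, and gives the dynamic program a guarantee for general distributions.
\end{itemize}

\section{Related Work}
\noindent{\bf Probing with overhead}: The model of~\cite{xu} is extended to multiple plays in~\cite{pucs}, with the same ratio against the non-adaptive optimum. Channel sensing orders are studied in~\cite{jiang} and additive probing costs in~\cite{guha}. Weitzman's index rule~\cite{weitzman} covers geometric discounting, and more general time dependence is treated in~\cite{time}. Approximation schemes are known for the expected maximum under a hard budget, both non-adaptively~\cite{chen} and adaptively~\cite{fu,segev}. To our knowledge, the loss from committing to a fixed set under a multiplicative overhead has not been determined before.

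\vspace{1ex}
\noindent{\bf Adaptivity gaps}: For monotone submodular utilities without discounting, the gap is $e/(e-1)$ under a matroid constraint~\cite{an} and $2$ under prefix-closed constraints~\cite{bsz}. Neither result covers throughput, which can decrease with an extra probe. Indeed, the gap is unbounded when probing costs are subtracted~\cite{an}. The result closest to our Theorem~\ref{thm:free} is due to Kim and Perchet~\cite{kim}. They bound the maximum of discounted i.i.d.\ rewards by an undiscounted maximum over an ``effective horizon,'' the sum of the discount weights. We use the same horizon. The difficulty here is that the arms differ and their order is chosen adaptively.

\vspace{1ex}
\noindent{\bf Techniques}: We use the multilinear extension, small greedy steps and pipage rounding as in~\cite{ccpv}, together with the standard argument that the multilinear extension dominates the Lov\'asz extension. Comparing a policy with independently resampled outcomes is central to~\cite{bsz}. The use of one no-regret learner per greedy position is due to Streeter and Golovin~\cite{sg}. Our fixed-point step is modeled on equilibria for indivisible goods~\cite{gale}.

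\section{System Model and Problem Formulation}

\subsection{Probing with overhead}
Let $A$ be a set of $N$ arms, one per AP. Arm $a$ has an outcome $Y_a\sim D_a$, where $D_a$ is finitely supported in a ground set $\Omega$. The outcomes are independent, and we write $Y_S=\{Y_a:a\in S\}$. The utility $U$ maps finite subsets of $\Omega$ to $[0,1]$. It is monotone and submodular, with $U(\emptyset)=0$. There are two main cases.
\begin{itemize}
\item \emph{Single client}, as in~\cite{xu}: $\Omega=[0,1]$ and $U(Z)=\max Z$.
\item \emph{Multiple clients}: an outcome consists of an AP and its rates to all clients, which may be correlated. The utility $U(Z)$ is the normalized weight of a maximum-weight matching between $Z$ and the clients. This function is submodular~\cite{shapley}.
\end{itemize}
Define
\[
f(S)=\E U(Y_S),\qquad \mu_a=f(\{a\}),\qquad \mu^\star=\max_a\mu_a,\qquad
\Delta_a(Z)=\E_{y\sim D_a}[U(Z\cup\{y\})-U(Z)].
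\]
The function $f$ is monotone and submodular. Let $f^\star(k)=\max_{|S|\le k}f(S)$.

After $k$ probes, the reward is multiplied by a discount $d(k)$. We assume that $d$ is convex and non-increasing, with $d(0)=1$ and $d(k)=0$ for $k\ge K$, where $K\ge2$. The \emph{linear discount} is $d(k)=(1-k/K)^+$. Adding worthless arms changes nothing, so we assume $N\ge K$. We extend $d$ and $f^\star$ to real arguments by linear interpolation, and put
\[
\kappa=\sum_{k\ge1}d(k),\qquad \bar\kappa=\int_0^{K-1}d(s)\,ds\le\kappa+\tfrac12 .
\]
For the linear discount, $\kappa=\frac{K-1}2$ and $\bar\kappa=\frac K2-\frac1{2K}$.

\subsection{Non-adaptive and adaptive probing}
Having probed a set $P$, the controller either uses what it has found or falls back on one unprobed arm. Its throughput is
\begin{equation}\label{eq:reward}
d(|P|)\,\max\Big\{U(Y_P),\ \max_{a\notin P}\mu_a\Big\}.
\end{equation}
A non-adaptive policy fixes $P$ in advance. An adaptive policy probes distinct arms one at a time, and chooses each arm and the stopping time from the outcomes seen so far. Let $\NA$ and $\OPT$ be their optimal expected throughputs. The \emph{adaptivity gap} is the supremum of $\OPT/\NA$ over instances.

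Let $\NA_0$ and $\OPT_0$ be the corresponding optima without the fallback, that is, for the throughput $d(|P|)U(Y_P)$. Then $\NA_0=\max_k d(k)f^\star(k)$ and $\NA\ge\max\{\NA_0,\mu^\star\}$. We do not consider multi-client schedules that mix probed and unprobed APs.

\section{The Offline Case}
We first prove an upper bound on all adaptive policies. We then turn it into a probing set, by a fixed-point argument for a single client and by an algorithm for general utilities.

\subsection{An upper bound on adaptive probing}
Let $m\ge1$ be an integer, $n=m(K-1)$ and $\eta\ge0$. An \emph{$(m,\eta)$-ladder} is a random tuple $(B,Z_0,\dots,Z_n)$, independent of the outcomes $(Y_a)$, with $B\subseteq A$ and finite $Z_j\subseteq\Omega$. We require that $z_j=\E U(Z_j)$ is non-decreasing in $j$ and that
\begin{equation}\label{eq:ladder}
\E\big[\mathbf 1\{a\notin B\}\,\Delta_a(Z_{j-1})\big]\le m(z_j-z_{j-1})+\eta
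\qquad(a\in A,\ 1\le j\le n).
\end{equation}
Informally, the arms in $B$ are granted for free, and the sets $Z_j$ improve at least as fast as any other arm could improve them. The \emph{value} of the ladder is
\[
V=\lambda_0+\sum_{j=1}^n d(j/m)(\lambda_j-\lambda_{j-1}),\qquad\text{where }\lambda_j=\E U(Y_B\cup Z_j).
\]

\begin{lemma}\label{lem:ladder}
Every $(m,\eta)$-ladder satisfies $\OPT_0\le V+K\eta$ and $\OPT\le V+K\eta+(1-d(1))\mu^\star$.
\end{lemma}
\begin{IEEEproof}
Fix a policy, which we may take to be deterministic, and an integer $1\le H\le K$. Put $Z_j=Z_n$ for $j>n$. For a history $h$ with probed set $P$, let $u=(H-|P|)^+$ and define
\[
L_j(h)=\E[U(Y_{P\cup B}\cup Z_j)\mid h],\qquad W(h)=\frac1m\sum_{j=0}^{mu-1}L_j(h)+\eta u^2 .
\]
By monotonicity, $L_j(h)\ge\max\{z_j,U(Y_P)\}$. For $a\notin P$ and $j<n$ we have
\begin{equation}\label{eq:step}
\E[U(Y_{P\cup B\cup\{a\}}\cup Z_j)\mid h]\le L_j(h)+m(z_{j+1}-z_j)+\eta .
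\end{equation}
Indeed, adding $a$ changes nothing if $a\in B$, and otherwise adds at most $U(Z_j\cup\{Y_a\})-U(Z_j)$. Given $h$, the outcome $Y_a$ and the ladder are independent and keep their original laws, so~\eqref{eq:ladder} applies.

\emph{Probing.} Suppose that the policy probes $a$ at $h$, leading to $h'$, and that $u\ge1$. Summing~\eqref{eq:step} over $j<m(u-1)$ gives
\[
\E[W(h')\mid h]\le\frac1m\sum_{j<m(u-1)}L_j(h)+z_{m(u-1)}+\eta(u-1)+\eta(u-1)^2\le W(h).
\]
The last step holds because each of the $m$ layers with $m(u-1)\le j<mu$ has $L_j(h)\ge z_{m(u-1)}$. If $u=0$, then $W$ stays zero. Hence $W$ is a supermartingale.

\emph{Stopping.} Clearly $W(h)\ge uU(Y_P)$. We claim that also $W(h)+\mu_a\ge u\mu_a$ for $a\notin P$. Let $\bar z_j=\min\{z_j,\mu_a\}$. For $j<n$,
\[
\mu_a-L_j(h)\le m(\bar z_{j+1}-\bar z_j)+\eta .
\]
If $z_{j+1}\le\mu_a$, this follows from~\eqref{eq:step}, whose left side is at least $\mu_a$. Otherwise $\bar z_{j+1}=\mu_a$, and it follows from $L_j(h)\ge\bar z_j$. At most $m$ indices satisfy $n\le j<mu$, and for these $\mu_a-L_j(h)\le\mu_a-\bar z_n$. Summing over $j<mu$ and dividing by $m$ proves the claim.

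\emph{Combining the horizons.} Let $\tau$ be the number of probes and $G$ the maximum in~\eqref{eq:reward}. By optional stopping,
\[
\E[(H-\tau)^+G]\le\frac1m\sum_{j<mH}\lambda_j+\eta H^2+\mu^\star
=H\lambda_0+\sum_{j=1}^n(H-j/m)^+(\lambda_j-\lambda_{j-1})+\eta H^2+\mu^\star .
\]
The term $\mu^\star$ is not needed when there is no fallback. By convexity, $c_H=d(H-1)-2d(H)+d(H+1)\ge0$, and $d(s)=\sum_{H=1}^Kc_H(H-s)^+$. In particular $\sum_Hc_HH=1$, $\sum_Hc_H=1-d(1)$ and $\sum_Hc_HH^2\le K$. Multiplying by $c_H$ and summing over $H$ completes the proof.
\end{IEEEproof}

\subsection{The offline problem with a single client}

\begin{theorem}\label{thm:free}
For a single client, $\OPT_0\le f^\star(\kappa)$ and $\OPT\le f^\star(\kappa)+(1-d(1))\mu^\star$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:ladder}, it suffices to find a $(1,0)$-ladder with $V\le f^\star(\kappa)$. Here $n=K-1$.

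\emph{Step 1: a ladder for every price vector.} Given $q\in[0,1]^A$, let $B$ contain each arm $a$ independently with probability $q_a$. Let $M=U(Y_B)$ and $\Psi(r)=\E\max\{M,r\}$. On $[0,1]$, the function $\Psi$ is continuous, convex and non-decreasing, with $\Psi(1)=1$. Independently of everything else, let $X_a$ be a fresh sample from $D_a$ with probability $1-q_a$, and $0$ otherwise. Define
\begin{equation}\label{eq:w}
w_0=\Psi(0),\qquad w_j=\max_{a\in A}\E\max\{w_{j-1},\Psi(X_a)\}\quad(1\le j\le n).
\end{equation}
Let $\rho_j$ be the largest $r\in[0,1]$ with $\Psi(r)\le w_j$. Then $\Psi(\rho_j)=w_j$, and $\rho_j$ is non-decreasing in $j$. By Jensen's inequality,
\[
\Psi\big(\E\max\{\rho_{j-1},X_a\}\big)\le\E\max\{w_{j-1},\Psi(X_a)\}\le w_j .
\]
Therefore $\rho_{j-1}+(1-q_a)\E(Y_a-\rho_{j-1})^+\le\rho_j$. This is~\eqref{eq:ladder} for $Z_j=\{\rho_j\}$, so we have a $(1,0)$-ladder with $\lambda_j=w_j$.

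\emph{Step 2: choosing the prices.} For distributions $p_1,\dots,p_n$ on $A$, define the load $\ell_a=\sum_jd(j)p_j(a)$. Map $(q,p)$ to the set of pairs $(q',p')$ such that $q'\in[0,1]^A$ maximizes $\sum_aq'_a(\ell_a-1)$ and each $p'_j$ is supported on the maximizers in~\eqref{eq:w} under $q$. The expectations in~\eqref{eq:w} are continuous in $q$, so this correspondence has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point $(q,p)$. At this point,
\[
q_a>0\ \Rightarrow\ \ell_a\ge1,\qquad\qquad \ell_a>1\ \Rightarrow\ q_a=1 .
\]
Put $y_{ja}=d(j)p_j(a)/\max\{1,\ell_a\}$. If $\ell_a>1$ and $p_j(a)>0$, then $X_a=0$ and hence $w_j=w_{j-1}$. It follows that
\begin{equation}\label{eq:V}
V=w_0+\sum_{j,a}y_{ja}(w_j-w_{j-1}).
\end{equation}
The matrix $y$ is a fractional matching between positions $j$ and arms $a$. It saturates every arm with $q_a>0$ and has total mass $|y|\le\kappa$. Flow polytopes with integer bounds are integral, so $y$ is the mean of a random matching that uses only edges with $y_{ja}>0$, covers every arm with $q_a>0$, and has $\lfloor|y|\rfloor$ or $\lceil|y|\rceil$ edges.

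\emph{Step 3: the value of a matching.} Fix one such matching, with positions $J$ and arms $S$. For $r\ge0$ and $t=\Pr[Y_a>r]$ we have $1-t\le(1-q_at)(1-(1-q_a)t)$. Thus $Y_a$ stochastically dominates $\max\{\mathbf 1\{a\in B\}Y_a,X_a\}$. Since $B\subseteq S$ almost surely,
\[
f(S)\ge\E\max\Big\{M,\max_{a\in S}X_a\Big\}=\E\max\Big\{w_0,\max_{a\in S}\Psi(X_a)\Big\}.
\]
Insert the arms into the last maximum in increasing order of position. Suppose that, before the arm $a$ at position $j$, the running maximum has mean at least $r=w_0+\sum_{i\in J,\,i<j}(w_i-w_{i-1})$. Note that $r\le w_{j-1}$. By independence and Jensen's inequality, the new mean is at least
\[
r+\E(\Psi(X_a)-r)^+\ge r+\E(\Psi(X_a)-w_{j-1})^+=r+w_j-w_{j-1},
\]
where the equality holds because $a$ is a maximizer in~\eqref{eq:w}. By induction, $f(S)\ge w_0+\sum_{j\in J}(w_j-w_{j-1})$. Averaging over the matching and using~\eqref{eq:V}, we get $V\le\E f(S)\le f^\star(|y|)\le f^\star(\kappa)$.
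\end{IEEEproof}

\begin{theorem}\label{thm:gap}
For a single client and the linear discount, the adaptivity gap lies between $2-6/K$ and $2$. For $K\ge3$ we even have $\OPT\le2\NA_0$.
\end{theorem}
\begin{IEEEproof}
For $K=2$ a second probe leaves no throughput, so $\OPT=\NA$. Let $K\ge3$, $k_-=\lfloor\kappa\rfloor$ and $k_+=\lceil\kappa\rceil$. Then $d(k_\pm)\ge\frac12$, $d(k_-)+d(k_+)=1+\frac1K$ and $f^\star(k_\pm)\ge\mu^\star$. By Theorem~\ref{thm:free},
\[
\OPT\le\frac{f^\star(k_-)+f^\star(k_+)}2+\frac{\mu^\star}K\le d(k_-)f^\star(k_-)+d(k_+)f^\star(k_+)\le2\NA_0 .
\]

For the lower bound, take $K$ Bernoulli arms of mean $p\to0$. Probe until the first success, and play the last arm after $K-1$ failures. This earns $p(\kappa+1/K)-O(p^2)$. A fixed set of $k$ probes earns at most $p(k+1)(K-k)/K\le p(K+1)^2/(4K)$. The ratio of these two quantities tends to $2-\frac{6K-2}{(K+1)^2}\ge2-\frac6K$.
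\end{IEEEproof}

\begin{remark}\label{rem:tight}
The same example shows that both inequalities of Theorem~\ref{thm:free} are tight for every $K$ under the linear discount. Since $\NA_0\le pK/4$, it also shows that the supremum of $\OPT_0/\NA_0$ is at least $2-2/K$.
\end{remark}

\subsection{The offline problem with multiple clients}
For a general utility, a set $Z_j$ cannot be summarized by one number. We instead build the ladder from samples, in small steps, and replace the fixed point by no-regret learning. We use the Hedge algorithm~\cite[Theorem 2.2]{cbl}. For every sequence $g^1,\dots,g^I\in[0,1]^A$, it chooses distributions $p^i$, each depending only on earlier payoffs, such that
\begin{equation}\label{eq:hedge}
\frac1I\sum_{i=1}^Ig^i(a)\le\frac1I\sum_{i=1}^I\langle p^i,g^i\rangle+\sqrt{\frac{\ln N}{2I}}\qquad(a\in A).
\end{equation}
This bound is deterministic, so $g^i$ may depend on $p^i$. For $x\in[0,1]^A$, let $F(x)$ be the mean of $f(S)$ when $S$ contains each arm $a$ independently with probability $x_a$.

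\begin{algorithm}[h]
\caption{Fractional non-adaptive probing with accuracy $\epsilon\in(0,1)$}\label{alg}
\begin{algorithmic}[1]
\State $m\gets\lceil2K/\epsilon\rceil$, \ $n\gets m(K-1)$, \ $I\gets\lceil2K^2\epsilon^{-2}\ln N\rceil$
\State Start one copy of Hedge for each position $j=1,\dots,n$
\For{$i=1$ to $I$}
\State Let $p_j$ be the current distribution of learner $j$
\State $\ell_a\gets\frac1m\sum_jd(j/m)p_j(a)$ and $x_a\gets\min\{1,\ell_a\}$ for all $a$
\State $B\gets\{a:\ell_a\ge1\}$, \ $Z_0\gets\emptyset$
\For{$j=1$ to $n$}
\State Draw fresh samples $Y'_a\sim D_a$ for all $a$
\State Give learner $j$ the payoffs $g_j(a)=\mathbf 1\{a\notin B\}\,[U(Z_{j-1}\cup\{Y'_a\})-U(Z_{j-1})]$
\State For each $a\notin B$ independently, let $C_{ja}$ hold one fresh sample of $D_a$ with probability $p_j(a)/m$, and be empty otherwise
\State $Z_j\gets Z_{j-1}\cup\bigcup_{a\notin B}C_{ja}$
\EndFor
\EndFor
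\State \Return the vector $x$ of a uniformly random iteration
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses $O(NK^4\epsilon^{-3}\log N)$ samples and evaluations of $U$.

\begin{lemma}\label{lem:alg}
The tuple $(B,Z_0,\dots,Z_n)$ of the returned iteration is an $(m,\epsilon/K)$-ladder with $V\le\E F(x)$. Moreover, $\sum_ax_a\le\bar\kappa$.
\end{lemma}
\begin{IEEEproof}
The last claim follows from $\sum_a\ell_a=\frac1m\sum_{j=1}^nd(j/m)\le\bar\kappa$.

The tuple depends only on the algorithm's own samples, and the sets $Z_j$ are nested. Fix an iteration and condition on everything before its step $j$. For $a\notin B$, the probability that $C_{ja}$ is the only non-empty set of this step is at least $(1-1/m)p_j(a)/m$. Hence, conditionally,
\[
m\,\E[U(Z_j)-U(Z_{j-1})]\ge\Big(1-\frac1m\Big)\sum_{a\notin B}p_j(a)\Delta_a(Z_{j-1})\ge\E\langle p_j,g_j\rangle-\frac1m .
\]
Average over the iterations, take expectations and apply~\eqref{eq:hedge}. This gives~\eqref{eq:ladder} with $\eta=1/m+\sqrt{\ln N/(2I)}\le\epsilon/K$.

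To bound $V$, condition on the returned iteration and its distributions $p_j$, which fixes $B$ and $x$. Order the sets $C_{ja}$ by increasing $j$, and keep each one independently with probability $d(j/m)$. By submodularity, the marginal value of $C_{ja}$ over $Y_B$ and the earlier kept sets is at least its marginal value over $Y_B$ and all earlier sets. So the union $C$ of the kept sets satisfies
\[
\E U(Y_B\cup C)\ge\E U(Y_B)+\sum_{j=1}^nd(j/m)\,\E[U(Y_B\cup Z_j)-U(Y_B\cup Z_{j-1})].
\]
Now fix $a\notin B$ and condition on the union $Q$ of the contributions of all other arms. By submodularity, the kept samples of $a$ add at most $\ell_a\Delta_a(Q)$ in expectation. Including $Y_a$ with probability $x_a=\ell_a$ adds exactly that amount. Making this replacement for one arm after another gives $\E U(Y_B\cup C)\le F(x)$. Removing the conditioning gives $V\le\E F(x)$.
\end{IEEEproof}

\begin{theorem}\label{thm:sub}
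For every monotone submodular utility,
\begin{equation}\label{eq:sub}
\OPT_0\le f^\star(\bar\kappa),\qquad \OPT\le f^\star(\bar\kappa)+(1-d(1))\mu^\star .
\end{equation}
Under the linear discount, $\OPT_0\le2\NA_0$ and $\OPT\le(2+1/K)\NA$. In that case a random set $P$ with $\E[d(|P|)f(P)]\ge(\OPT_0-\epsilon)/2$ can be computed from samples in time polynomial in $N$ and $1/\epsilon$.
\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{lem:ladder} and~\ref{lem:alg}, $\E F(x)+\epsilon$ is at least $\OPT_0$ and at least $\OPT-(1-d(1))\mu^\star$.

Raise coordinates of $x$ until they sum to $\bar\kappa$, and apply pipage rounding. That is, while two coordinates $a,b$ are fractional, move along $e_a-e_b$ to one of the two endpoints in the cube, with probabilities that preserve the mean. By submodularity $F$ is convex along such lines, so $\E F(x)$ does not decrease. We end with a set $S$ of size $\lfloor\bar\kappa\rfloor$ and one further arm $b$ with coordinate $t=\bar\kappa-\lfloor\bar\kappa\rfloor$. The final value of $F$ is
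\[
\hat F=(1-t)f(S)+tf(S\cup\{b\})\le f^\star(\bar\kappa).
\]
Letting $\epsilon\to0$ proves~\eqref{eq:sub}.

Now let $d$ be linear. If $K=2k$, take $P=S\cup\{b\}$, which has size $k$ and discount $\frac12$. If $K=2k+1$, then $|S|=k$, $t=k/K=d(k+1)$ and $1-t=d(k)$, and we choose between $P=S$ and $P=S\cup\{b\}$ by a fair coin. In both cases the expected throughput is at least $\hat F/2$. The remaining claims follow by letting $\epsilon\to0$ and using $\mu^\star\le\NA$.
\end{IEEEproof}

By Remark~\ref{rem:tight}, the factor 2 cannot be improved. Convexity of $d$ cannot be dropped from~\eqref{eq:sub}: for a hard budget, the coverage example of~\cite{an} violates it by a factor tending to $e/(e-1)$.

\subsection{Other overhead models}
Let $\phi:[0,\infty)\to[0,1]$ be continuous, convex and non-increasing, with $\phi(0)=1$ and $\sigma=\int_0^\infty\phi<\infty$. Assume that $1/\phi$ is convex where $\phi>0$, as is the case when $\phi$ is log-concave. Consider the discount $d(k)=\phi(k/\nu)$, where $1/\nu$ is the duration of a probe.

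\begin{theorem}\label{thm:other}
As $\nu\to\infty$, the adaptivity gap tends to
\[
\Gamma(\phi)=\frac{\sigma}{\max_{0\le s\le\sigma}s\,\phi(s)} .
\]
The limit is the same for a single client and for general submodular utilities, with or without the fallback. It equals $(1+1/\gamma)^\gamma$ for $\phi(s)=((1-s)^+)^\gamma$ with $\gamma\ge1$, and $e$ for $\phi(s)=e^{-s}$.
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} Only $d(0),\dots,d(N)$ matter in an instance with $N$ arms. If $d(N)>0$, we may continue $d$ beyond $N$ with slope $d(N+1)-d(N)<0$ until it reaches zero. This preserves convexity and does not increase $d$. Thus~\eqref{eq:sub} applies, with $\bar\kappa\le k'=\lceil\nu\sigma\rceil+1$. For $1\le k\le k'$, taking a random subset of an optimal set gives $f^\star(k)\ge(k/k')f^\star(k')$. Both gaps are therefore at most $k'/(k\,d(k))+1-d(1)$. Take $k=\lceil\nu s\rceil$ for the maximizing $s$, and let $\nu\to\infty$.

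\emph{Lower bound.} We first find $\alpha,\beta\ge0$ such that
\begin{equation}\label{eq:line}
(\alpha+\beta s)\phi(s)\le1\ \text{ for all }s\ge0,\qquad \alpha+\beta\sigma\ge\Gamma(\phi).
\end{equation}
We have $\phi(\sigma)>0$, since otherwise $\int\phi<\sigma$. Let $\alpha+\beta s$ be a supporting line of $1/\phi$ at $\sigma$, so that $\beta\ge0$. If $\alpha\ge0$, this line satisfies~\eqref{eq:line}. If $\alpha<0$, then for $s\ge\sigma$ with $\phi(s)>0$,
\[
\frac1{s\phi(s)}\ge\beta+\frac\alpha s\ge\beta+\frac\alpha\sigma=\frac1{\sigma\phi(\sigma)} .
\]
So $s\phi(s)$ attains its global maximum in $[0,\sigma]$, and the pair $(0,\Gamma(\phi)/\sigma)$ satisfies~\eqref{eq:line}.

Take a single client with one Bernoulli arm of mean $p(\alpha+\beta/\nu)$ and $N-1$ Bernoulli arms of mean $p\beta/\nu$. A fixed set of $k$ probes earns at most $p\,d(k)(\alpha+\beta(k+1)/\nu)\le p(1+\beta/\nu)$, even with the fallback. Probing the arms in the listed order until the first success earns $p\big(\alpha d(1)+\frac\beta\nu\sum_{k=1}^Nd(k)\big)-O(p^2)$. Let $p\to0$, then $N\to\infty$, and then $\nu\to\infty$. The ratio of these quantities tends to $\alpha+\beta\sigma$.

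In both examples $s\phi(s)$ is maximized at $s=\sigma$, so $\Gamma(\phi)=1/\phi(\sigma)$, which gives the stated values.
\end{IEEEproof}

\subsection{Greedy probing for general distributions}
We return to the linear discount. Order the arms greedily by marginal improvement in $f$, evaluated exactly. Let $S_k$ be the first $k$ arms, $f_k=f(S_k)$ and $\delta_k=f_k-f_{k-1}$. The increments $\delta_k$ are non-increasing. Algorithm~2 of~\cite{xu} probes the best prefix of this order, and Algorithm~3 of~\cite{xu} stops optimally along it. Each therefore earns at least $\max_kd(k)f_k$.

\begin{theorem}\label{thm:greedy}
For every monotone submodular utility and the linear discount, $\max_kd(k)f_k\ge\frac25\OPT$.
\end{theorem}
\begin{IEEEproof}
We may assume $\mu^\star>0$. Let $s\ge1$ be the smallest maximizer of $(K-k)f_k$, and put $\theta=f_s/(K-s+1)$. Comparing $s$ with $s-1$ and $s+1$ gives
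\begin{equation}\label{eq:s}
\delta_s>\theta,\qquad (K-s-1)\delta_{s+1}\le f_s .
\end{equation}
Since $\delta_s\le f_s/s$, the first inequality also gives $2s\le K$.

Let $Z$ be an independent copy of $Y_{S_s}$, and let $L(h)=\E[U(Y_P\cup Z)\mid h]$. Along the histories $h_0,\dots,h_\tau$ of an optimal policy, where $\tau<K$, the quantity $L$ starts at $f_s\ge\mu^\star$, never decreases, and is at least $U(Y_P)$. Hence
\[
K\cdot\OPT\le\E\Big[(K-\tau)f_s+\sum_{t\le\tau}(K-t)\big(L(h_t)-L(h_{t-1})\big)\Big].
\]
Probing arm $a$ raises $L$ by at most $\E\Delta_a(Z)$ in conditional expectation. For the $i$-th greedy arm, submodularity and the greedy choice bound this by $\delta_{\min\{i,s+1\}}$. No arm is probed twice, so the rearrangement inequality gives
\[
K\cdot\OPT\le Kf_s+\max_{\tau<K}\sum_{t\le\tau}\big[(K-t)\delta_{\min\{t,s+1\}}-f_s\big].
\]
By~\eqref{eq:s}, the summand is positive for $t<s$, exceeds $-\theta$ for $t=s$, and is non-positive for $t>s$. Therefore
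\[
K\cdot\OPT\le(K-s)f_s+\sum_{t=1}^s(K-t)\delta_t+\theta=2(K-s)f_s+\sum_{i=1}^{s-1}f_{s-i}+\theta .
\]
Finally, $f_{s-i}\le f_s-i\theta=(K-s+1-i)\theta$. Because $2s\le K$, these multiples of $\theta$ have distinct integer coefficients in $[2,K-s]$. So the last two terms total at most $\theta(1+2+\dots+(K-s))=(K-s)f_s/2$.
\end{IEEEproof}

\section{The Online Setting}
Theorem~\ref{thm:gap} also strengthens the benchmark when the distributions are unknown. Consider a single client at a fixed location, with the linear discount, $K\ge3$, and $T$ independent rounds.

\begin{corollary}
For every fixed $\epsilon\in(0,1)$, a polynomial-time learner that probes non-adaptively in each round has expected total throughput at least $\frac{1-\epsilon}2\,T\cdot\OPT-O(\sqrt{NKT\ln T}+N)$.
\end{corollary}
\begin{IEEEproof}
We use two results of~\cite{chen}. The first concerns independent outcomes in $[0,1]$, actions that reveal at most $K$ arms, and a reward in $[0,1]$ that is monotone in the revealed outcomes. Given an offline $\alpha$-approximation, their algorithm earns $\alpha T$ times the value of the best action, less $O(\sqrt{NKT\ln T}+N)$. The second is a polynomial-time approximation scheme for $f^\star(k)$.

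Give each non-empty set $S$ with $|S|<K$ the reward $d(|S|)\max_{a\in S}Y_a$. Running the scheme for each $k$ yields $\alpha=1-\epsilon$. The best action has value $\NA_0\ge\OPT/2$ by Theorem~\ref{thm:gap}.
\end{IEEEproof}

\section{Conclusion}
When probing time is deducted from transmission time, fixing the probed APs in advance costs a factor of 2 in the worst case. Early stopping on identical Bernoulli links already accounts for this factor, and neither adaptive ordering nor a general submodular utility increases it. Other convex overheads with a convex reciprocal have the limiting gap $\Gamma(\phi)$. We have not determined the exact gap for each finite $K$, or whether the greedy order alone attains $1/2$.

\end{document}
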